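# Which Sample Paths Can Be Converted? A Sharp Pathwise Conversion Theorem for Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant is sampled by choosing a schedule and a diffusion scale $\varepsilon$. Damsholt, Frellsen and Ditlevsen (2026) showed that a change of time and space converts sample paths between schedules, whatever the data. Their map preserves the ratio of $\varepsilon$ to the statistically optimal scale $\varepsilon^*$ at each noise level. We determine when this ratio can be changed, allowing every data-independent map, including nonlinear, randomized and anticipating ones. For a nondegenerate source in any dimension, a conversion exists if and only if the ratio is kept below some noise level and set to one above it. Otherwise every map has worst-case total variation error $1-e^{-\Omega(d)}$. The same error bound holds when the source is the ODE, although in dimension one an ODE path can be converted to every sampler. We also find the lazy schedules for all data with a finite second moment, and show that statistically optimal sampling leads to a point mass schedule, as those authors conjectured.

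## 1. Background

Flows and diffusions generate a sample from a data law $\mu$ on $\mathbb R^d$ by following a random path from noise to data. Many different dynamics do this. We ask when a path of one can be turned into a path of another without knowing $\mu$. The setting is the stochastic interpolant framework of Albergo et al. (2025).

### 1.1 Interpolants and samplers

**Definition 1.1 (schedule).** A *schedule* is a pair $\alpha,\beta\in C((0,1])\cap C^1((0,1))$, positive on $(0,1)$, with $\alpha_1=0$, $\beta_1=1$, $\frac{d}{dt}(\beta_t/\alpha_t)>0$, and $\beta_t/\alpha_t\to0$ as $t\to0$. Its *interpolant* is $I_t=\alpha_tZ+\beta_tX$, where $Z\sim\mathcal N(0,\mathbf I)$ and $X\sim\mu$ are independent. It is a *point mass schedule* if $\alpha_t\to0$ as $t\to0$.

This includes both classes of schedules in Damsholt et al. (2026). For $t<1$, $I_t$ has a smooth positive density $\rho_t$. The *statistically optimal diffusion scale* is
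$$\varepsilon_t^*=\alpha_t^2\dot\beta_t/\beta_t-\alpha_t\dot\alpha_t>0 .$$

**Definition 1.2 (sampler).** A *sampler* is a schedule together with a Borel function $\varepsilon\ge0$ that is locally bounded on $(0,1)$ and integrable near $1$. A *sample path* is a continuous process $(X_t)_{t\in(0,1]}$ with $\operatorname{Law}(X_t)=\operatorname{Law}(I_t)$ that solves
$$dX_t=b^\varepsilon(t,X_t)\,dt+\sqrt{2\varepsilon_t}\,dW_t,\qquad b^\varepsilon(t,x)=\frac{\dot\beta_t}{\beta_t}x+(\varepsilon^*_t+\varepsilon_t)\nabla\log\rho_t(x),\tag{1}$$
on compact subintervals of $(0,1)$.

Leaving out $t=0$ lets us treat scales that are singular there, such as $\varepsilon^*$. The result we improve is the following.

**Theorem 1.3 (Damsholt et al., 2026).** *Put $u_t=\beta_t/(\alpha_t+\beta_t)$. Let $\overline X$ solve (1) for the linear schedule $(1-u,u)$, with $\overline\varepsilon_{u_t}=\alpha_t\varepsilon_t/(\beta_t\varepsilon_t^*)$ and $d\overline W_{u_t}=\sqrt{\dot u_t}\,dW_t$. Under their regularity assumptions, and with a common initial condition, $X_t=(\alpha_t+\beta_t)\overline X_{u_t}$.*

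The map does not involve $\mu$. However, the diffusion scale on one side is dictated by that on the other. For example, the theorem does not say whether an ODE path can become an SDE path.

## 2. Contributions

1. Theorem 5.3 enlarges the class of conversions in Theorem 1.3, for arbitrary data. It also proves that, from a nondegenerate source, no further sampler can be reached by any data-independent map.
2. Theorem 5.5 treats the ODE as a source. In dimension one it can be converted to every sampler. For $d\ge4$, endpoint-preserving conversions obey the criterion of Theorem 5.3.
3. Theorem 6.1 shows that when the criterion fails, approximate conversion also fails, with error exponentially close to one in the dimension.
4. Proposition 7.1 extends the lazy schedules from standard Gaussian data to all data with a finite second moment.

## 3. Related work

The closest work is Damsholt et al. (2026). For ODEs, changes of scale and time appear in Karras et al. (2022), Shaul et al. (2024) and Chen et al. (2025). Changing the diffusion scale by *evaluating the score* and solving a new equation is standard (Albergo et al., 2025; Singh and Fischer, 2024). In our problem, as in Theorem 1.3, only a path is given.

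At $\varepsilon=\varepsilon^*$ the time reversal of (1) does not involve the data. This underlies memoryless sampling (Domingo-Enrich et al., 2025) and the Föllmer characterization of Chen and Vanden-Eijnden (2026), and it is also noted by Damsholt et al. The sufficiency half of Theorem 5.3 combines this fact with rescaling. Our main contribution is necessity.

Conversion is an instance of the comparison of experiments (Blackwell, 1953; Le Cam, 1964), and Theorem 6.1 uses the separation argument of that theory. Our test laws exploit the fact that a mixture component separates from the rest at a definite noise level, as in the speciation transition of Biroli et al. (2024). The one-dimensional ODE result inverts an expansion of the type of Cornish and Fisher (1938).

Shaul et al. (2023) optimize kinetic energy over ODE schedules. Hurault et al. (2026) obtain the rescaling in Proposition 7.1 for Gaussian data and constant $\varepsilon/\varepsilon^*$, from a discretization criterion.

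## 4. Intra-interpolant normal form

We first remove the schedule from the problem. All proofs are in Appendix A.

**Definition 4.1 (profile).** The *noise level* $r_t=\alpha_t^2/\beta_t^2$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$. The *profile* $\lambda$ of a sampler and its *normalized path* $Y$ are given by
$$\lambda(r_t)=\varepsilon_t/\varepsilon_t^*,\qquad Y_{r_t}=X_t/\beta_t .$$

The ODE has $\lambda\equiv0$, and the statistically optimal SDE has $\lambda\equiv1$. Since $-\dot r_t=2\varepsilon_t^*/\beta_t^2$, every profile is locally integrable on $[0,\infty)$. The generated sample, or *endpoint*, is $Y_0=X_1$. We write $p_r$ for the density of $X+\sqrt r Z$.

Call $\mu$ *regular* if its density is proportional to $\exp(-\frac12x^\top\Sigma^{-1}x+\varphi(x))$, where $\Sigma\succ0$ and $\varphi$ is smooth with bounded first and second derivatives.

**Proposition 4.2 (normal form).** *For any $\mu$, if a sample path exists, its normalized law is unique and depends only on $\mu$ and $\lambda$. Denote it by $P_\mu^\lambda$. For regular $\mu$ it exists and is the law of*
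$$dY_r=\frac{\lambda(r)-1}{2}\nabla\log p_r(Y_r)\,dr+\sqrt{\lambda(r)}\,dB_r,\qquad Y_0\sim\mu,\tag{2}$$
*where $B$ is a Wiener process.*

## 5. Inter-interpolant conversion

Fix a source sampler and a target sampler. Primes always refer to the target.

**Definition 5.1 (conversion).** A *conversion* in dimension $d$ is a Markov kernel $K$ on $C([0,\infty),\mathbb R^d)$ such that $P_\mu^\lambda K=P_\mu^{\lambda'}$ for every regular $\mu$. It is *endpoint-preserving* if $Y'_0=Y_0$ almost surely for each such $\mu$.

A conversion may read the whole path and use extra randomness. Asking it to work only for regular data makes our impossibility results stronger.

**Definition 5.2.** A profile is *nondegenerate* if, for some $n\in\mathbb N$,
$$\int_0^\infty\Big(\lambda(r)+\frac1{\lambda(r)}\Big)\frac{dr}{(1+r)^n}<\infty.\tag{3}$$

This covers every positive multiple of $\varepsilon^*$ under every schedule. Under the linear schedule it covers $\varepsilon_t\asymp t^a(1-t)^b$ for all $a\in\mathbb R$ and $-1<b<3$. Examples are positive constants, $t(1-t)$ and $\sin^2\pi t$.

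The criterion is the following *splicing condition*: for some $r_0\in[0,\infty]$,
$$\lambda'=\lambda\ \text{ a.e. on }(0,r_0),\qquad \lambda'=1\ \text{ a.e. on }(r_0,\infty).\tag{S}$$

**Theorem 5.3 (sharp pathwise conversion).** *Let $d\geq1$ and let the target sampler be arbitrary.*

1. *Suppose (S) holds. For any data law, any source sample path and an independent Wiener process $B$,*
$$X'_t=\beta'_t\big(Y_{r'_t\wedge r_0}+B_{(r'_t-r_0)_+}\big)\tag{4}$$
*is a target sample path, and $X_1'=X_1$.*
2. *If $\lambda$ is nondegenerate and a conversion exists in dimension $d$, then (S) holds.*

Theorem 1.3 is the case $r_0=\infty$ of part 1. Indeed, the linear schedule reaches level $r_t$ at time $u_t$, where $\overline\varepsilon^*_{u_t}=\alpha_t/\beta_t$. So the formula for $\overline\varepsilon$ says exactly that the two profiles agree.

Reading off (S) gives the following.

**Corollary 5.4.** *Two nondegenerate samplers can be converted into each other if and only if their profiles agree a.e. The only profile reachable from every sampler is $\lambda'\equiv1$. For constant profiles $\lambda>0$ and $\lambda'\ge0$, a conversion exists if and only if $\lambda'\in\{\lambda,1\}$.*

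The proof of part 2 has three steps. First, a conversion must preserve the endpoint, so it contracts relative entropy conditionally on the endpoint. Second, we add to a Gaussian a rare and distant component, tuned so that this entropy is concentrated near one noise level. Third, we move the endpoint toward that component and away from it. This gives two opposite inequalities, and hence an identity between the profiles.

Nondegeneracy cannot simply be dropped, as the ODE shows.

**Theorem 5.5 (converting the ODE).** *Let $\lambda\equiv0$.*

1. *If $d=1$, there is an endpoint-preserving conversion to every sampler.*
2. *If $d\ge4$, there is an endpoint-preserving conversion if and only if (S) holds.*

## 6. Approximate conversion

In high dimension, a conversion is either exact or impossible even to approximate. We normalize total variation to lie in $[0,1]$.

**Theorem 6.1.** *Let $\lambda$ be nondegenerate or identically zero, and suppose (S) fails. There are $C,k>0$, depending only on $\lambda$ and $\lambda'$, such that for every $d$ and every Markov kernel $K$,*
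$$\sup_{\mu\ \mathrm{regular}}\operatorname{TV}\big(P_\mu^\lambda K,\;P_\mu^{\lambda'}\big)\ge1-Ce^{-kd}.$$

Endpoint preservation is not assumed here.

## 7. Lazy schedules without the Gaussian data assumption

Damsholt et al. call a schedule *lazy* if its drift vanishes for standard Gaussian data, and they motivate this by transport energy. They conjecture that for general data the statistically optimal SDE still leads to a point mass schedule. They leave the general criterion unspecified, so we consider two natural ones.

Fix $t\mapsto r_t$ and a profile $\lambda$ that is continuous on $(0,\infty)$. The remaining freedom is $\beta$, with $\alpha=\beta\sqrt r$.

**Proposition 7.1 (lazy schedules for general data).** *Let $c=\mathbb E|X|^2/d\in(0,\infty)$, and put*
$$\beta_t^\circ=\exp\Big(-\int_0^{r_t}\frac{1+\lambda(s)}{2(c+s)}\,ds\Big).$$

1. *$\beta^\circ$ is the unique choice that minimizes the relative drift $\mathbb E|b^\varepsilon(t,I_t)|^2/\mathbb E|I_t|^2$ at every $t$.*
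2. *It gives a point mass schedule if and only if $\int_0^\infty\lambda(r)(1+r)^{-1}dr=\infty$. For $\varepsilon=\varepsilon^*$ it satisfies $\alpha_t^2+c\beta_t^2=c\beta_t$.*
3. *If that integral diverges, every schedule of finite energy $\int_0^1\mathbb E|b^\varepsilon(t,I_t)|^2dt$ that is not a point mass schedule has strictly more energy than some point mass schedule.*

For $c=1$, the families derived under the Gaussian assumption are therefore optimal, in the sense of part 1, for all data.

## 8. Discussion

Among nondegenerate samplers, the profile is a complete invariant of two-way conversion. Every further one-way conversion can be realized by discarding the noisy part of the path and replacing it with forward noising.

We have not classified sources that are degenerate but not identically zero, such as those that switch off the noise on an interval. Exact conversion of the ODE in dimensions two and three is also left open. The constants in Theorem 6.1 are not explicit. Our lower bounds concern maps that see only a path, and it would be interesting to know how many score evaluations are needed to change the profile.

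## References

- Albergo, M., Boffi, N., Vanden-Eijnden, E. (2025). Stochastic interpolants: a unifying framework for flows and diffusions. *JMLR* 26.
- Biroli, G., Bonnaire, T., De Bortoli, V., Mézard, M. (2024). Dynamical regimes of diffusion models. *Nat. Commun.* 15.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- Chen, Y., Vanden-Eijnden, E. (2026). Variational optimality of Föllmer processes in generative diffusions. arXiv:2602.10989.
- Chen, Y., Vanden-Eijnden, E., Xu, J. (2025). Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629.
- Cornish, E., Fisher, R. (1938). Moments and cumulants in the specification of distributions. *Rev. Inst. Int. Statist.* 5.
- Damsholt, G., Frellsen, J., Ditlevsen, S. (2026). Fast sampling for flows and diffusions with lazy and point mass stochastic interpolants. arXiv:2602.03789.
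- Domingo-Enrich, C., Drozdzal, M., Karrer, B., Chen, R. T. Q. (2025). Adjoint matching. *ICLR*; arXiv:2409.08861.
- Haussmann, U., Pardoux, E. (1986). Time reversal of diffusions. *Ann. Probab.* 14.
- Hurault, S., Moreau, T., Peyré, G. (2026). Geometry-aware discretization error of diffusion models. arXiv:2605.08392.
- Karras, T., Aittala, M., Aila, T., Laine, S. (2022). Elucidating the design space of diffusion-based generative models. *NeurIPS*.
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- Shaul, N., et al. (2023). On kinetic optimal probability paths for generative models. arXiv:2306.06626.
- Shaul, N., et al. (2024). Bespoke solvers for generative flow models. *ICLR*; arXiv:2310.19075.
- Singh, S., Fischer, I. (2024). Stochastic sampling from deterministic flow models. arXiv:2410.02217.
- Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.* 21.

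## A. Proofs

Besides textbook probability, we use two published results.

* **Superposition** (Trevisan, 2016, Theorem 2.5). Suppose a weakly continuous curve of probability measures solves a Fokker–Planck equation on a compact time interval, and the coefficients are integrable against it in space and time. Then some solution of the associated martingale problem has these marginals.
* **Time reversal** (Haussmann and Pardoux, 1986, Theorem 2.1, a special case). Let $dY=f(r,Y)\,dr+\sqrt{\lambda(r)}\,dB$ on a compact interval, with $\lambda$ bounded, $f$ uniformly Lipschitz and of linear growth in space, and smooth positive marginal densities $p_r$. Then the reversed process is a diffusion with the same diffusion coefficient and drift $-f+\lambda\nabla\log p_r$.

### A.1 Proof of Proposition 4.2

We have $\nabla\log\rho_t(x)=\beta_t^{-1}\nabla\log p_{r_t}(x/\beta_t)$ and $|\dot r_t|=2\varepsilon^*_t/\beta_t^2$. By the product rule, (1) is equivalent to
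$$d\Big(\frac{X_t}{\beta_t}\Big)=\frac{1+\lambda(r_t)}2\nabla\log p_{r_t}\Big(\frac{X_t}{\beta_t}\Big)|\dot r_t|\,dt+\sqrt{\lambda(r_t)|\dot r_t|}\,dW_t.\tag{5}$$
In the clock $-r$, the noise $\sqrt{|\dot r_t|}\,dW_t$ is a Wiener differential, and (5) involves only $\mu$ and $\lambda$. Matching this noise for two schedules gives the relation between $W$ and $\overline W$ in Theorem 1.3.

The drift is locally Lipschitz for $r>0$. Hence the marginal at $r_2$ determines the law on $[r_1,r_2]$ for $0<r_1<r_2$. Continuity at $r=0$ gives uniqueness.

Let $\mu$ be regular and put $M_r=\Sigma(\Sigma+r\mathbf I)^{-1}$. Up to a constant, $p_r(y)$ is the density of $\mathcal N(0,\Sigma+r\mathbf I)$ times
$$\mathbb E\exp\varphi\big(M_ry+(rM_r)^{1/2}Z\big).$$
The logarithm of this factor has first and second derivatives bounded uniformly in $r$ and $y$. So (2) has a unique strong solution. Its Fokker–Planck equation is solved by $p_r$, because
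$$-\tfrac{\lambda-1}2\Delta p_r+\tfrac\lambda2\Delta p_r=\tfrac12\Delta p_r=\partial_rp_r .$$
By superposition and uniqueness, $Y_r$ has density $p_r$. Time reversal on compact subintervals of $(0,\infty)$ gives (5). ∎

For later use, take $\mu=\gamma_c:=\mathcal N(0,c)$ in dimension one. Then (2) is linear, with solution
$$Y_r=\Phi_c(r)\Big(Y_0+\int_0^r\frac{\sqrt{\lambda}}{\Phi_c}\,dB\Big),\qquad\Phi_c(r)=\exp\int_0^r\frac{1-\lambda(s)}{2(c+s)}\,ds.\tag{6}$$

### A.2 Proof of Theorem 5.3, part 1

The process $Y'_r=Y_{r\wedge r_0}+B_{(r-r_0)_+}$ is continuous and has the required marginals. For $r_0\le s<r$ with $s>0$, its backward transition density from $(r,y)$ to $(s,x)$ is $p_s(x)/p_r(y)$ times the heat kernel. This is the Doob transform of Brownian motion with drift $\nabla\log p_r$. So above $r_0$, $Y'$ solves (5) with profile $1$.

Below $r_0$, $Y'$ equals $Y$, and given $Y_{r_0}$ this part is independent of the part above $r_0$. The two martingale problems therefore concatenate, and $Y'$ solves (5) with profile $\lambda'$. Undoing the normalization gives (4). ∎

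### A.3 Proof of Theorem 5.3, part 2

A conversion in dimension $d$ gives one in dimension one: append $d-1$ independent paths with law $P^\lambda_{\gamma_1}$, convert, and keep the first coordinate. So let $d=1$ and let $K$ be a conversion. Fix $n$ as in (3), and put
$$w=\frac{(\lambda-1)^2}{8\lambda},\qquad w'=\frac{(\lambda'-1)^2}{8(1+\lambda')}.$$
Then $\int_0^\infty w(r)(1+r)^{-n}dr<\infty$.

Fix $c\in\mathbb N$. We consider laws $\mu=h\gamma_c$, where $\log h$ is smooth with bounded first and second derivatives. Let $h_r$ be the ratio of $p_r$ to the density of $\gamma_{c+r}$, and let $g_r=\partial_y\log h_r$. By A.1, $g$ is bounded. Write $Q^\lambda_{\mu,x}$ for the law of (2) started at $x$, and $\mathbb E_x^\lambda$ for expectation under $Q^\lambda_{\gamma_c,x}$.

**Lemma A.1 (conditional entropy).** *For every $x$,*
$$\operatorname{KL}\big(Q^\lambda_{\gamma_c,x}\,\|\,Q^\lambda_{\mu,x}\big)=\int_0^\infty w\;\mathbb E_x^\lambda\, g_r(Y_r)^2\,dr,$$
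$$\operatorname{KL}\big(Q^{\lambda'}_{\gamma_c,x}\,\|\,Q^{\lambda'}_{\mu,x}\big)\ge\int_0^\infty w'\;\mathbb E_x^{\lambda'} g_r(Y_r)^2\,dr .$$
*The identity also holds with the two laws exchanged and the expectation taken under $Q^\lambda_{\mu,x}$.*

*Proof.* For the source, the drifts differ by $\frac{\lambda-1}2g_r$. Since $g$ is bounded and $w$ is locally integrable, Novikov's condition holds on each $[0,T]$. Girsanov's theorem gives both identities there, and we let $T\to\infty$.

The target may be degenerate, so we argue variationally. Put
$$f_r=\frac{\lambda'(r)-1}2g_r(Y_r),\qquad N_r=Y_r-Y_0-\int_0^r\frac{1-\lambda'(s)}{2(c+s)}Y_s\,ds .$$
Under the Gaussian law, $N$ is a martingale with bracket $\int\lambda'dr$. Under the other law, the same is true of $N-\int f\,dr$. For a bounded simple adapted process $\phi$ supported in $[0,T]$, the path functional
$$G=-\int\phi\,dN+\int\big(\phi f-\tfrac12\lambda'\phi^2\big)\,dr$$
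therefore satisfies $\int e^G\,dQ^{\lambda'}_{\mu,x}=1$. The entropy inequality bounds the divergence below by
$$\mathbb E_x^{\lambda'}G=\mathbb E^{\lambda'}_x\int\big(\phi f-\tfrac12\lambda'\phi^2\big)\,dr.$$
By bounded approximation we may take $\phi=f/(1+\lambda')$ on $[0,T]$. The integrand is then at least $f^2/(2(1+\lambda'))=w'g_r^2$. Let $T\to\infty$. ∎

**Lemma A.2 (the endpoint is preserved).** *If $Y\sim P^\lambda_{\gamma_c}$ and $Y'\sim K(Y,\cdot)$, then $Y'_0=Y_0$ almost surely.*

*Proof.* Given $x\ne x'$, we construct a smooth $\chi\ge0$ with these properties:

* $\chi(x)>0$, and $\chi=0$ on an open neighborhood $O$ of $x'$;
* $\chi=1$ outside a compact set;
* $\chi\gamma_c$ and $\gamma_c$ have the same moments of orders $0,\dots,n$.

Take a bounded open interval away from $x'$. The $n+1$ moment functionals are linearly independent on the smooth functions supported in it, so we can fix a dual family. Set $\chi=1-\zeta+\psi$. Here $\zeta$ is a cutoff with values in $[0,1]$ that equals one near $x'$, and $\psi$ is the combination of the dual family that restores the moments. As the support of $\zeta$ shrinks, $\psi\to0$ uniformly. So all three properties hold eventually.

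Put
$$\chi_r(y)=\mathbb E\,\chi\Big(\frac c{c+r}y+\sqrt{\frac{cr}{c+r}}\,Z\Big),\qquad g_r^0=\partial_y\log\chi_r .$$
On the event $\mathcal E=\{\chi(Y_0)>0\}$, the function $r\mapsto g^0_r(Y_r)$ is continuous on $[0,\infty)$. For $r\ge1$, $\chi_r$ is bounded below uniformly in $r$ and $y$.

Let $H_j$ be the orthonormal Hermite polynomials. By moment matching, $\chi-1=\sum_{j>n}a_jH_j(\cdot/\sqrt c)$, and $\sum ja_j^2<\infty$. Mehler's formula gives
$$\mathbb E\,(\partial_y\chi_r(Y_r))^2=\frac1{c+r}\sum_{j>n}ja_j^2\Big(\frac c{c+r}\Big)^j=O(r^{-n-2}).$$
Consequently,
$$\int_0^\infty w\,g_r^0(Y_r)^2\,dr<\infty\quad\text{almost surely on }\mathcal E.\tag{7}$$

For $\delta=1/2,1/3,\dots$, let $h^\delta=\delta+(1-\delta)\chi$ and $\mu^\delta=h^\delta\gamma_c$. This law is regular, and its function $g^\delta$ satisfies $|g^\delta|\le|g^0|$ and $g^\delta\to g^0$. The limit of the Girsanov martingale is the density of the absolutely continuous part of $P^\lambda_{\mu^\delta}$ with respect to $P^\lambda_{\gamma_c}$. On $\mathcal E$ this density is $h^\delta(Y_0)L^\delta$, where
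$$L^\delta=\exp\Big(\int_0^\infty\frac{\lambda-1}{2\sqrt\lambda}\,g_r^\delta(Y_r)\,dB_r-\int_0^\infty w\,g_r^\delta(Y_r)^2dr\Big).$$
By (7) and dominated convergence, $L^\delta\to L^0>0$ in probability on $\mathcal E$.

Let $F(Y)=K(Y,\{Y_0'\in O\})$. Since $K$ is a conversion,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,h^\delta(Y_0)L^\delta F\big]\le\int F\,dP^\lambda_{\mu^\delta}=\mu^\delta(O)\le\delta .$$
Fatou's lemma gives $F=0$ almost surely on $\mathcal E$. So $(Y_0,Y'_0)$ almost surely avoids the open neighborhood $\{\chi>0\}\times O$ of $(x,x')$. Countably many such neighborhoods cover the complement of the diagonal. ∎

**Lemma A.3 (probing one noise level).** *If $\theta$ is in the support of the measure $w'(r)\,dr$, then*
$$\int_0^\theta\frac{\lambda(s)-\lambda'(s)}{c+s}\,ds=0.\tag{8}$$

*Proof.* **Step 1: the test law.** Let $A$ be a large integer and $a=A\sqrt{c+\theta}$. Put
$$e_m(r,y)=\exp\frac{my-m^2/2}{c+r},$$
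the density of $\mathcal N(m,c+r)$ relative to $\gamma_{c+r}$. Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials for the nodes $0,\dots,n$, and define
$$h_r=1+e^{-A^2/2}\Big(e_a-\sum_{j=0}^n\ell_j(a)e_j\Big),\qquad \mu_A=h_0\gamma_c .$$
Below, $\eta$ denotes any quantity of the form $e^{-A^2/2+O(A)}$, uniformly in $r$ and $y$.

Put $E=e^{-A^2/2}e_a$. For $j\le n$,
$$e_j=e_a^{j/a}\exp\frac{j(a-j)}{2(c+r)}\le e^{O(A)}E^{j/a}\le e^{O(A)}(1+E).$$
Hence $h_r=(1+E)(1+O(\eta))$. It follows that $h_0>0$ and that $\log h_0$ has bounded first and second derivatives. Since $\sum_j\ell_j=1$, $\mu_A$ is a regular probability law, and $h_r$ is its density ratio at level $r$.

Write $v=y/\sqrt{c+r}$, $q=\sqrt{(c+\theta)/(c+r)}$ and $\sigma(z)=e^z/(1+e^z)$. The same bound on $e_j$ gives
$$g_r(y)=\frac a{c+r}\,\sigma\Big(Aq\Big(v-A\,\frac{q+q^{-1}}2\Big)\Big)+O(\eta).\tag{9}$$

For $r\ge a^2$ we need decay in $r$. The quantity $e^{A^2/2}\partial_yh_r$ is the Lagrange interpolation error at $m=a$ of
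$$m\mapsto(c+r)^{-1/2}\,z\,e^{zv-z^2/2},\qquad z=m/\sqrt{c+r}\in[0,1].$$
The derivative of order $n+1$ in $m$ is at most $C_n(c+r)^{-(n+2)/2}e^{2|v|}$ in absolute value. Since $h_r\ge1/2$, the remainder formula gives
$$|g_r(y)|\le\eta\,(c+r)^{-(n+2)/2}e^{2|v|},\qquad r\ge a^2.\tag{10}$$

**Step 2: conditional data processing.** Under $P^\lambda_{\mu_A}$, the exponential moments of $Y_r/\sqrt{c+r}$ are bounded in $r$. So (3), (10) and Lemma A.1 give $\operatorname{KL}(P^\lambda_{\mu_A}\|P^\lambda_{\gamma_c})<\infty$. In particular $P^\lambda_{\mu_A}\ll P^\lambda_{\gamma_c}$, so by Lemma A.2, $K$ preserves the endpoint under $\mu_A$ too.

Conditioning on the endpoint gives $Q^\lambda_{\mu,x}K=Q^{\lambda'}_{\mu,x}$ for $\mu\in\{\gamma_c,\mu_A\}$ and Lebesgue-a.e. $x$. Apply the data processing inequality and Lemma A.1 at each such $x$. Then average over $x\sim\mathcal N(\kappa A\sqrt c,c)$, where $|\kappa|\le1/100$ is fixed. This yields
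$$\int_0^\infty w'\;\mathbb E\,g_r(Y'_r)^2\,dr\le\int_0^\infty w\;\mathbb E\,g_r(Y_r)^2\,dr.\tag{11}$$
Here, by (6),
$$\frac{Y_r}{\sqrt{c+r}}\overset{d}=\xi+\kappa AR(r),\qquad \xi\sim\mathcal N(0,1),\qquad R(r)=\exp\Big(-\int_0^r\frac{\lambda(s)\,ds}{2(c+s)}\Big)\in(0,1].$$
The same holds for $Y'$, with $R'$ defined from $\lambda'$. Put
$$D(r)=\frac{q+q^{-1}}2-\kappa R(r),\qquad m_\kappa=\inf_{r\ge0}D(r)\in[0.99,1.01],$$
and define $D'$ likewise. At $y=Y_r$, the argument of $\sigma$ in (9) is $Aq(\xi-AD)$.

**Step 3: the right side of (11).** For $\tau\in[0,2]$ we have $\sigma(z)^2\le e^{\tau z}$, so
$$\mathbb E\,\sigma\big(Aq(\xi-AD)\big)^2\le\exp\big(-A^2(\tau qD-\tau^2q^2/2)\big).$$
If $D\le2q$, take $\tau=D/q$. The rate is then $D^2/2\ge m_\kappa^2/2$. If $D>2q$, then $3q^2<1+q/50$, so $q<0.6$. Taking $\tau=2$ gives the rate
$$1-q^2-2q\kappa R>0.6>m_\kappa^2/2 .$$

By (3), $\int_0^{a^2}w\,dr$ grows at most polynomially in $A$. By (10), the range $r\ge a^2$ contributes at most $e^{-A^2+O(A)}$. So does the error term of (9) on $[0,a^2]$. The right side of (11) is therefore at most
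$$\exp\big(-A^2m_\kappa^2/2+o(A^2)\big).$$

**Step 4: the left side of (11).** Let $U$ be a bounded neighborhood of $\theta$ in $[0,\infty)$. For large $A$ and $r\in U$, (9) gives $g_r(Y_r')\ge1$ whenever $\xi\ge AD'(r)$. The left side is thus at least
$$\mathbb P\Big(\xi\ge A\sup_UD'\Big)\int_Uw'\,dr,$$
and the integral is positive. Let $A\to\infty$ and then shrink $U$. We obtain
$$1-\kappa R'(\theta)=D'(\theta)\ge m_\kappa.\tag{12}$$

**Step 5: both signs of $\kappa$.** The function $(q+q^{-1})/2$ equals $1$ at $r=\theta$, and its infimum outside any neighborhood of $\theta$ exceeds $1$. Since $R$ is bounded and continuous,
$$m_\kappa=1-\kappa R(\theta)+o(\kappa)\qquad\text{as }\kappa\to0 .$$
So (12) reads $\kappa\,(R(\theta)-R'(\theta))\ge o(\kappa)$. Letting $\kappa\to0$ from each side gives $R(\theta)=R'(\theta)$, which is (8). ∎

*End of the proof.* Let $S$ be the support of $w'\,dr$ and let $r_0=\sup S$, with $\sup\emptyset=0$. Then $\lambda'=1$ a.e. above $r_0$.

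Take $\theta$ in a countable dense subset of $S$. For every integer $c>\theta$, (8) says
$$\sum_{j\ge0}(-1)^jc^{-j-1}\int_0^\theta s^j\big(\lambda(s)-\lambda'(s)\big)\,ds=0 .$$
This power series in $1/c$ vanishes on a sequence tending to zero, so all its coefficients vanish. By the Weierstrass approximation theorem, $\lambda=\lambda'$ a.e. on $(0,\theta)$. Letting $\theta$ approach $r_0$ gives (S). ∎

**Remark A.4.** In dimension one, the proof used the identity $P^\lambda_\mu K=P^{\lambda'}_\mu$ only for a countable family of regular laws. This family depends on $\lambda$ and $\lambda'$, but not on $K$.

### A.4 Proof of Theorem 5.5

*Part 1.* We show that one path almost surely determines $\mu$. Let $F_r$ be the distribution function of $p_r$, and $\mathsf N$ that of $\gamma_1$. With $\lambda\equiv0$, (2) and the heat equation give $\frac d{dr}F_r(Y_r)=0$. So $F_r(Y_r)=\mathsf N(z)$ for all $r$, with $z$ standard normal.

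Put $s=r^{-1/2}$ and $v_s=sY_r$. Then
$$\int\mathsf N(v_s-sx)\,\mu(dx)=\mathsf N(z).$$
In particular $z=\lim_{s\to0}v_s$. Let $m_j$ be the moments of $\mu$. All derivatives of $\mathsf N$ are bounded, so Taylor's formula gives
$$\frac{m_k}{k!}\,\mathsf N^{(k)}(z)=\lim_{s\to0}\,(-s)^{-k}\Big(\mathsf N(z)-\sum_{j<k}\frac{(-s)^jm_j}{j!}\,\mathsf N^{(j)}(v_s)\Big),\qquad k\ge1 .$$
Each $\mathsf N^{(k)}$ has finitely many zeros, and $z$ almost surely avoids all of them. By induction, every $m_k$ is almost surely a Borel function of the path, and this function does not depend on $\mu$.

A regular law has Gaussian tails, so its characteristic function is the sum of its moment series. Fourier inversion then recovers $p_r$. Now solve (2) with profile $\lambda'$ from $Y_0$, using fresh noise and Picard iteration. All these operations are Borel. Where one of them fails, output a fixed path. This is the required kernel.

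*Part 2.* Sufficiency is Theorem 5.3. For necessity, let $\Pi$ be a Haar-distributed orthogonal projection of rank $\lfloor d/2\rfloor$. For $c_1\ne c_2$, take
$$\mu_\Pi=\mathcal N\big(0,\;c_1\Pi+c_2(\mathbf I-\Pi)\big).$$
By (6), the ODE path is
$$Y_r=\sqrt{1+r/c_1}\,y_1+\sqrt{1+r/c_2}\,y_2,\qquad y_1=\Pi Y_0,\quad y_2=(\mathbf I-\Pi)Y_0 .$$
Write $\hat y_i=y_i/|y_i|$. Rotation invariance gives the following fact.

> (∗) Given $(y_1,y_2)$ and the output of any kernel applied to $Y$, we have $\Pi=\hat y_1\hat y_1^\top+\Pi_0$, where $\Pi_0$ is a Haar projection of rank $\lfloor d/2\rfloor-1$ in $\{y_1,y_2\}^\perp$.

For $d\ge4$, it follows that $\Pi$ is not a function of $(y_1,y_2)$.

From here on, $\Phi_c$ is defined from $\lambda'$. Suppose an endpoint-preserving conversion exists. By (6), for $r\le s$ the cross-covariance of $Y'_r$ and $Y'_s$ given $(\Pi,Y_0)$ is
$$V_{c_1}(r,s)\,\Pi+V_{c_2}(r,s)\,(\mathbf I-\Pi),\qquad V_c(r,s)=\Phi_c(r)\Phi_c(s)\int_0^r\lambda'\,\Phi_c^{-2}.$$
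It is also a function of the source path, hence of $(y_1,y_2)$. Therefore $V_{c_1}=V_{c_2}$.

Let $r_0=\inf\{r:\int_0^r\lambda'>0\}$, so that $\lambda'=0$ a.e. below $r_0$. For $r_0<r<s$, the ratio $\Phi_c(s)/\Phi_c(r)=V_c(r,s)/V_c(r,r)$ is the same for $c_1$ and $c_2$. Differentiating its logarithm in $s$ gives $\lambda'=1$ a.e. above $r_0$. ∎

### A.5 Proof of Theorem 6.1 for nondegenerate sources

**Separation in dimension one.** Let $\Omega=C([0,\infty),\mathbb R)$, and embed it as a Borel subset of a compact metric space $\widehat\Omega$. Let $\mathcal F$ be the countable family of Remark A.4. Choose a probability measure $\overline P$ that dominates $P^\lambda_\mu$ for all $\mu\in\mathcal F$, with densities $L_\mu$.

The set $\mathcal C$ of probability measures on $\Omega\times\widehat\Omega$ with first marginal $\overline P$ is convex and weakly compact. For $\mu\in\mathcal F$ and $f\in C(\widehat\Omega)$, consider the affine map
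$$\pi\mapsto\int L_\mu(\omega)f(\omega')\,d\pi-\int f\,dP^{\lambda'}_\mu .$$
It is continuous on $\mathcal C$, as one sees by approximating $L_\mu$ in $L^1(\overline P)$ by bounded continuous functions.

A common zero of all these maps would disintegrate into a kernel sending $P^\lambda_\mu$ to $P^{\lambda'}_\mu$ for every $\mu\in\mathcal F$. Its mass outside $\Omega$ is null under these laws and can be moved to a fixed path. Since (S) fails, Remark A.4 excludes such a kernel.

By compactness, finitely many of the maps, indexed by $(\mu_i,f_i)_{i\le m}$, have no common zero. Their joint image is a compact convex subset of $\mathbb R^m$ that misses the origin. Separate it strictly from the origin, and absorb the coefficients into the $f_i$. We obtain $\delta>0$ such that
$$\frac1m\sum_i\int L_{\mu_i}(\omega)f_i(\omega')\,d\pi\le M-3\delta\quad\text{for all }\pi\in\mathcal C,\qquad M:=\frac1m\sum_i\int f_i\,dP^{\lambda'}_{\mu_i}.$$

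Let $J$ be uniform on $\{1,\dots,m\}$, let $\omega\sim P^\lambda_{\mu_J}$, and put
$$\psi(\omega)=\sup_{\omega'\in\widehat\Omega}\ \sum_i\mathbb P(J=i\mid\omega)\,f_i(\omega').$$
A near-maximizer can be selected measurably from a countable dense set. Hence $\mathbb E\psi\le M-3\delta$.

**Amplification.** In dimension $d$, draw $J_1,\dots,J_d$ independently and uniformly. The law $\mu=\bigotimes_j\mu_{J_j}$ is regular, and the coordinates of (2) are independent. Consider
$$T=\frac1d\sum_jf_{J_j}(\omega_j').$$
If $\omega'$ is a true target path, the summands are bounded and i.i.d. with mean $M$. By Hoeffding's inequality, $T>M-\delta$ except with probability $e^{-kd}$.

Suppose instead that $\omega'$ is the output of $K$ on a source path $\omega$. Given $(\omega,\omega')$, the $J_j$ are independent, with laws $\mathbb P(J_j=\cdot\mid\omega_j)$. Two more applications of Hoeffding's inequality give
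$$T\le\frac1d\sum_j\psi(\omega_j)+\delta\le M-\delta,$$
except with probability $2e^{-kd}$. So the total variation distance, averaged over $J_1,\dots,J_d$, is at least $1-3e^{-kd}$. ∎

### A.6 Proof of Theorem 6.1 for the ODE

Let $C_c$ be the covariance kernel of $P^{\lambda'}_{\gamma_c}$. By (6), $C_c(r,s)=(c+r)\Phi_c(s)/\Phi_c(r)$ for $r\le s$.

**Lemma A.5.** *If $C_{c_1}-C_{c_2}$ has rank at most two on every finite set of levels, for all $c_1,c_2>0$, then (S) holds with $\lambda\equiv0$.*

*Proof.* Let $\Gamma_c$ be the covariance kernel of the increments $Y_r-Y_0$ under $P^{\lambda'}_{\gamma_c}$. Express $C_{c_1}-C_c$ in the variables $Y_0$ and $Y_r-Y_0$, and let $c_1\to\infty$. By (6):

* the corner entry is $c_1-c$, which tends to infinity;
* the mixed entries $c_1(\Phi_{c_1}(r)-1)-c(\Phi_c(r)-1)$ stay bounded;
* $\Gamma_{c_1}(r,s)\to\int_0^{r\wedge s}\lambda'$.

The Schur complement of the corner has rank at most one, and so does its limit. Thus
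$$H(r,s):=\Gamma_c(r,s)-\int_0^{r\wedge s}\lambda'=\pm\psi(r)\psi(s)$$
for some function $\psi$ and a fixed sign. For $r\le s_1\le s_2$, the formula for $C_c$ gives
$$H(r,s_2)-H(r,s_1)=G(r)\big(\Phi_c(s_2)-\Phi_c(s_1)\big),\qquad G(r)=\frac{c+r}{\Phi_c(r)}-c.\tag{13}$$
Here $G(0)=0$ and $\partial_rG=(1+\lambda')/(2\Phi_c)>0$.

Let $r_0$ be the essential supremum of the set $\{\lambda'\ne1\}$, or zero if that set is null. Let $0<\theta<r_0$. There are $\theta<s_1<s_2$ with $\Phi_c(s_1)\ne\Phi_c(s_2)$. So by (13), $\psi$ is a nonzero multiple of $G$ on $[0,\theta]$.

Now use (13) with $0<r\le s_1\le s_2\le\theta$. It shows that $\partial_r\Phi_c$ is a nonzero constant multiple of $\partial_rG$ on $(0,\theta)$. Equivalently,
$$\frac{1-\lambda'(r)}{1+\lambda'(r)}=k_c\exp\int_0^r\frac{\lambda'(s)}{c+s}\,ds\quad\text{for a.e. }r<\theta,\qquad k_c\ne0 .$$
Comparing $c=1$ and $c=2$, we find that $\int_0^r\lambda'(s)\big(\frac1{1+s}-\frac1{2+s}\big)ds$ is constant on $(0,\theta)$. Hence $\lambda'=0$ a.e. there. Let $\theta\uparrow r_0$. ∎

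Since (S) fails, there are $c_1,c_2$ and levels $r_1,\dots,r_m$ on which $\Delta=C_{c_1}-C_{c_2}$ has rank at least three. Choose $\delta>0$ so that $\Delta$ is at distance more than $2\delta$, in the maximum norm, from every matrix of rank at most two.

We may assume that $d$ is large. Use the random data $\mu_\Pi$ of A.4. For a path $Y'$, let $\mathbf Y$ be the $d\times m$ matrix with columns $Y'_{r_i}$, and put
$$T=\frac2d\,\mathbf Y^\top(2\Pi-\mathbf I)\mathbf Y,\qquad\mathcal A_\Pi=\big\{\|\mathbf Y\|_F^2\le Md,\ \|T-\Delta\|_{\max}\le\delta\big\}.$$

Under $P^{\lambda'}_{\mu_\Pi}$, the rows of $\mathbf Y$ in an eigenbasis of $\Pi$ are independent centered Gaussians with covariance $C_{c_1}$ or $C_{c_2}$. Thus $\mathbb ET=\Delta+O(1/d)$. For a large fixed $M$, Bernstein's inequality gives $\mathcal A_\Pi$ probability at least $1-Ce^{-kd}$.

Now let $Y'$ be the output of $K$, and let $\Pi_\perp$ project onto $\{y_1,y_2\}^\perp$. By (∗),
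$$2\Pi-\mathbf I=\hat y_1\hat y_1^\top-\hat y_2\hat y_2^\top+(2\Pi_0-\Pi_\perp).$$
The first two terms contribute a matrix of rank at most two to $T$.

For a fixed unit vector $y\perp y_1,y_2$, the variable $y^\top\Pi_0y$ has a beta law whose two parameters are $d/4+O(1)$. It deviates from $1/2$ by any fixed amount with exponentially small probability. Condition on $(y_1,y_2,\mathbf Y)$, and apply this to the projected columns of $\mathbf Y$ and their pairwise sums. On $\{\|\mathbf Y\|_F^2\le Md\}$, the last term then contributes at most $\delta$ to each entry of $T$, except with probability $Ce^{-kd}$.

By the choice of $\delta$, $\mathcal A_\Pi$ has probability at most $Ce^{-kd}$ for the converted path. Averaging over $\Pi$ proves the claim. ∎

### A.7 Proof of Proposition 7.1

Write $\beta=q\beta^\circ$, so that $q_1=1$. Put $Y=X+\sqrt{r_t}Z$ and $g=\nabla\log p_{r_t}(Y)+Y/(c+r_t)$. From (1) and the definition of $\beta^\circ$,
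$$b^\varepsilon(t,I_t)=\beta_t^\circ\Big(\dot q_t\,Y+q_t\,\frac{1+\lambda(r_t)}2\,|\dot r_t|\,g\Big).$$
Since $\nabla\log p_{r_t}(Y)=-\mathbb E[Z\mid Y]/\sqrt{r_t}$, the score is square integrable and $\mathbb E[Y\cdot\nabla\log p_{r_t}(Y)]=-d$. Also $\mathbb E|Y|^2=d(c+r_t)$. Therefore $\mathbb E[Y\cdot g]=0$, and
$$\mathbb E|b^\varepsilon(t,I_t)|^2=(\beta_t^\circ)^2\big(d(c+r_t)\,\dot q_t^2+J_t\,q_t^2\big),\tag{14}$$
where $J_t\ge0$ does not depend on $q$.

Divide (14) by $\mathbb E|I_t|^2=q_t^2(\beta_t^\circ)^2d(c+r_t)$. This leaves $(\dot q_t/q_t)^2$ plus a term independent of $q$, which proves part 1.

For $q\equiv1$,
$$\alpha_t^2+c\beta_t^2=c\exp\Big(-\int_0^{r_t}\frac{\lambda(s)}{c+s}\,ds\Big).$$
This tends to zero exactly when the integral in part 2 diverges. When $\lambda\equiv1$, we have $\beta_t^\circ=c/(c+r_t)$, and the right side is $c\beta^\circ_t$. This proves part 2.

Finally, suppose the integral diverges and $\beta$ does not give a point mass schedule. Then $q$ is unbounded. Replace $q$ by $\phi(q)$, where $\phi(x)=x$ for $x\le1$ and $\phi(x)=1+\arctan(x-1)$ for $x>1$. The result is a point mass schedule, because $\phi$ is $C^1$ and bounded and $\phi(1)=1$. Neither term of (14) increases. The first decreases strictly on the nonempty open set where $q>1$ and $\dot q\ne0$. This proves part 3. ∎
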